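# String Stability of Cruising Non-Holonomic Formations without Compass or Communication: Square-Root Error Growth in Single File, Polylogarithmic with a Lateral Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how accurately a chain of $N$ input-limited unicycles without compasses can hold formation behind a leader that cruises near a known speed and turns slowly. Each follower measures its wheel speed and the range and bearing of its predecessor. Measurement errors, slip and gyroscope drift are bounded by $\epsilon$. Among controllers that hold the formation exactly when errors are absent, the optimal worst-case spacing and velocity error in single file has order $\epsilon\sqrt N$, as long as this quantity is small. With a fixed nonzero lateral offset, equal on all links, it lies between the orders $\epsilon\ln N$ and $\epsilon\ln^2N$, as long as $\epsilon\ln^4N$ is small. The offset thus raises the attainable formation size from order $\epsilon^{-2}$ to at least $\exp(c\epsilon^{-1/4})$. The lower bounds hold for nonlinear controllers with unlimited communication. The upper bounds come from identical closed-form laws, tuned to $N$, that use no communication, respect the input limits, and keep all pairs of robots apart.

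## I. Introduction

A robot that follows another using onboard sensors alone has no reference direction. Its gyroscope drifts, and its only landmark is a predecessor with the same problem. Whether a long formation can stay aligned under these conditions is a basic question for operation without infrastructure.

Bohara and Farzan [1] gave a communication-free safety-critical controller for unicycles with longitudinal and lateral offsets. Their estimator uses the follower's exact turn rate, and their string stability result covers the longitudinal channel in straight motion. The coupling through the lateral offset is evaluated only empirically, and input feasibility and all-pairs safety are left open. For one-dimensional platoons, there are impossibility results for linear controllers [2] and for homogeneous nonlinear controllers that use only relative measurements [3]. There are also positive results under disturbances [4] and input limits [5]. Recent studies of lateral string stability show that certain predecessor-only steering laws amplify or accumulate errors, and propose remedies based on shared information [6], [7]. Each of these analyses either (i) treats the longitudinal or the lateral channel alone, or (ii) concerns a particular class of controllers. The gap addressed here is the best error that any controller can guarantee in the coupled nonlinear planar problem.

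The answer depends on the shape of the formation. In single file, a lane-change wave can grow along the chain without appearing in any measurement. A lateral offset makes this wave visible in the range, and range feedback can then damp it. For a leader near cruise and sufficiently small errors, the main contributions are:

i. A communication-free controller with error $O(\epsilon\ln^2N)$ for any fixed nonzero lateral offset, with input feasibility and all-pairs separation (Theorem 1).

ii. Lower bounds that allow unlimited communication. The order is $\epsilon\sqrt N$ for controllers that hold single file when errors are absent, and this order is attained. The order is $\epsilon\ln N$ for every offset and every controller (Theorems 2–4).

iii. A scaling law for all offsets and all controllers, tight up to a factor $\ln^4N$, when the designer also chooses the initial placement (Theorem 5).

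Several ingredients have earlier sources. Range and odometry are known to carry information about relative orientation [8]. The filter in Section III is a finite-order variant of the subordination idea used to construct Ritt operators [9], and fractional-order filters have been applied to cruise control [10]. The lower bounds use indistinguishable executions, as in clock synchronization [11], and one uses the classical spiral example from the theory of rotation and strain [12].

## II. Problem Description

### A. Formation Control

We identify the plane with $\mathbb C$ and write $\mathrm j$ for the imaginary unit. Robot $0$ is the leader, and robot $i$ follows robot $i-1$ for $1\le i\le N$. Throughout, $N\ge16$. Units are chosen so that the cruise speed and the desired distance are both $1$. The desired body-frame position of each predecessor is

$$d_x^*+\mathrm j d_y^*=e^{\mathrm j\theta^*},\qquad 0\le\theta^*\le\pi/2 .$$

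Single file is $\theta^*=0$, and negative offsets follow by reflection. We write $\mu=\sin\theta^*$ and $\nu=\cos\theta^*$.

### B. Predecessor-Follower Dynamics

Follower $i$ has position $p_i$, heading $\phi_i$ and wheel speed $v_i$. It obeys the model of [1], with slip $w_i\in\mathbb C$ and turn-rate error $g_i\in\mathbb R$ added:

$$\dot p_i=v_ie^{\mathrm j\phi_i}+w_i,\qquad \dot\phi_i=\omega_i+g_i,\qquad \dot v_i=u_i, \tag{1}$$

$$0\le v_i\le v_{\max},\qquad |u_i|\le u_{\max},\qquad |\omega_i|\le\omega_{\max}. \tag{2}$$

Here $v_{\max}>1$ and $u_{\max},\omega_{\max}>0$. The range $d_i$ and bearing $\theta_i$ are defined by $d_ie^{\mathrm j\theta_i}=e^{-\mathrm j\phi_i}(p_{i-1}-p_i)$. The follower measures $v_i$ and

$$z_i=d_ie^{\mathrm j\theta_i}+n_i .$$

The leader starts at $p_0=0$, $\phi_0=0$, and obeys $\dot p_0=v_0e^{\mathrm j\phi_0}$, $\dot\phi_0=\omega_0$. For a given $0<\epsilon\le1$, a run is *admissible* if the following signals are measurable and satisfy

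$$|w_i|,\ |g_i|,\ |n_i|,\ |v_0-1|,\ N|\omega_0|\ \le\ \epsilon . \tag{3}$$

In the *error-free run* they all vanish.

A *controller* prescribes the followers' initial states and a deterministic causal rule for their inputs. We require a unique solution satisfying (2) for every choice of signals in (3). In general, the rule may use the measurements of all robots and the leader's exact trajectory. It is *communication-free* if follower $i$ uses only $v_i$ and $z_i$.

### C. String Stability

The error of a run is

$$\max_{1\le i\le N}\ \operatorname*{ess\,sup}_{t\ge0}\ \max\Big\{\big|e^{-\mathrm j\phi_0}(p_{i-1}-p_i)-e^{\mathrm j\theta^*}\big|,\ |\dot p_i-\dot p_0|\Big\}. \tag{4}$$

The *worst-case error* $E$ of a controller is the supremum of (4) over admissible runs. Its *bias* $D\le E$ is the value of (4) in the error-free run. The controller is *exact* if $D=0$. Disturbance string stability [4] asks for a bound on $E$ that is independent of $N$ and vanishes with $\epsilon$.

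Summing along the chain gives $|p_i-p_l|\ge(1-E)|i-l|$. Hence $E\le1-d_s$ keeps every pair of robots at least a safety distance $d_s$ apart.

*Remark 1:* The factor $N$ in (3) is needed for a formation that turns with its leader. Let $\omega_0$ be constant and $q=e^{-\mathrm j\phi_0}(p_0-p_N)$. Then $|q-Ne^{\mathrm j\theta^*}|\le NE$ and $|\dot q+\mathrm j\omega_0q|\le E$. Averaging over time gives $N|\omega_0|(1-E)\le E$.

Constants in $O(\cdot)$ are absolute unless stated otherwise. The positive constants $c,C$ depend only on the limits in (2). For any sequence, $\nabla\xi_i=\xi_{i-1}-\xi_i$.

## III. Compass-Free Safety-Critical Controller

Each follower filters its range error to obtain a desired speed and a desired bearing. Two saturated inner loops track these values.

### A. Filter Design

All filters start at rest. For a transfer function $F$, let $\|F\|$ be the total variation norm of its impulse response, viewed as a measure. This norm is submultiplicative and bounds the peak-to-peak gain on every interval $[0,T]$. Set

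$$m=\lceil\log_2N\rceil,\qquad L_l(s)=\frac1{1+2^ls},\qquad H=1+\frac1{2m}\sum_{l=1}^mL_l,\qquad \Lambda=H^{-1}.$$

Since $\|H-1\|\le\frac12$, we have $\|H\|\le\frac32$, and the Neumann series gives $\|\Lambda\|\le2$. The filter $\Lambda$ has $m$ states.

### B. Filter Stability along the Chain

*Lemma 1: Let $\zeta_0\equiv0$. For $1\le i\le N$, let $\zeta_i(0)=0$ and $|\delta_i|\le\Delta$ on $[0,T]$. Then on $[0,T]$:*

*(a) if $\dot\zeta_i=r\Lambda\nabla\zeta_i+\delta_i$ with $r\in\{1,2\}$, then $\nabla\zeta_i=O(m^2\Delta)$;*

*(b) if $\dot\zeta_i=\nabla\zeta_i+\delta_i$, then $\nabla\zeta_i=O(\sqrt N\Delta)$.*

*Proof:* (a) Put $G=r/(r+sH)$. Then $\zeta_i=G(\zeta_{i-1}+H\delta_i/r)$, so

$$\dot\zeta_i=\frac1r\sum_{n=1}^{i}sG^nH\delta_{i+1-n},\qquad \nabla\zeta_i=\frac1rH(\dot\zeta_i-\delta_i).$$

It suffices to show that $S=\sum_{n=1}^N\|sG^n\|$ is $O(m^2)$.

With $\beta_l=1/(2m2^l)$, we have $sH=s+\sum_l\beta_l(1-L_l)$. Fix $n\ge0$, and let $\tau$ be a sum of $n$ independent exponential variables of rate $r$. Given $\tau$, let $P_1,\dots,P_m$ be independent Poisson variables with means $\beta_l\tau$. For $s>0$,

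$$G^n=\mathbb E\,e^{-\tau sH}=\mathbb E\Big[e^{-\tau s}\prod_{l=1}^mL_l^{P_l}\Big]. \tag{5}$$

Each factor in (5) is the transform of a probability measure, so $\|G\|=1$. It follows that $\|sG\|=\|r\Lambda(1-G)\|\le8$. Also, $\|sL_l\|=2^{-l}\|1-L_l\|\le2^{1-l}$.

Let $J$ be the largest $l$ with $P_l\ge1$, and let $J=0$ if there is none. Multiply (5) by $sG$. Attach the factor $s$ to one copy of $L_J$ if $J\ge1$, and to $G$ otherwise. This gives

$$\|sG^{n+1}\|\le8\,\mathbb E\,2^{-J}.$$

If $J<m$, then $P_{J+1}=0$. Since $\mathbb P(P_l=0)=(1+\beta_l/r)^{-n}$,

$$\mathbb E\,2^{-J}\le2^{-m}+\sum_{l=1}^m2^{1-l}(1+\beta_l/r)^{-n}.$$

Now sum over $0\le n<N$. Using $N\le2^m$ and $\sum_{n\ge0}(1+\beta_l/r)^{-n}=1+r/\beta_l$, we obtain

$$S\le8\Big(1+\sum_{l=1}^m2^{1-l}(1+4m2^l)\Big)\le24+64m^2 .$$

(b) The same reduction applies with $H=r=1$. The impulse response of $G^n=(1+s)^{-n}$ is the unimodal density $t^{n-1}e^{-t}/(n-1)!$. Its maximum is at most $n^{-1/2}$ by Stirling's inequality. Hence $\|sG^n\|\le2n^{-1/2}$ and $S\le4\sqrt N$. ∎

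*Remark 2:* The growing number of time constants is essential in (a). Any fixed stable rational $G$ with $G(0)=1$, including the longitudinal transfer function of [1], has $|G(\mathrm j\varpi)|\ge1-C_G\varpi^2$ near $\varpi=0$. Evaluating $sG^n$ at $\varpi=n^{-1/2}$ shows that $S$ then grows at least like $\sqrt N$.

### C. Controller Design

Let $\hat d_i=|z_i|$ and $\hat\theta_i=\arg z_i$. For $\mu>0$, the desired speed and bearing are

$$v_i^d=1+F_v(\hat d_i-1),\qquad \theta_i^d=\theta^*+\frac1\mu F_\theta(\hat d_i-1), \tag{6}$$

where

$$F_v=2\Lambda^2,\qquad F_\theta=\nu(1+2\Lambda^2)-3\Lambda .$$

These filters share $2m$ states and satisfy $\|F_v\|\le8$ and $\|F_\theta\|\le15$. With a gain $k>0$, the inputs are

$$u_i=\operatorname{sat}_{u_{\max}}\!\big(k(v_i^d-v_i)\big),\qquad \omega_i=\operatorname{sat}_{\omega_{\max}}\!\big(k(\hat\theta_i-\theta_i^d)\big), \tag{7}$$

where $\operatorname{sat}_U$ clips to $[-U,U]$. The followers start in formation, with $p_i(0)=-ie^{\mathrm j\theta^*}$, $\phi_i(0)=0$ and $v_i(0)=1$. All inputs vanish in the error-free run, so the controller is exact.

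The next lemma handles the saturation.

*Lemma 2: Let $\dot e=-\operatorname{sat}_U(k(e+n))+b$ with $e(0)=0$, $|n|\le\bar n$ and $|b|\le\bar b\le U$. Then $|e|\le\bar n+\bar b/k$.*

*Proof:* Whenever $e>\bar n+\bar b/k$, the saturated term is at least $\bar b$, so $\dot e\le0$. The other sign is symmetric. ∎

For the analysis, we use coordinates attached to the leader, with the real axis along the desired line of robots:

$$\xi_i=x_i+\mathrm jy_i=e^{-\mathrm j(\phi_0+\theta^*)}(p_i-p_0)+i .$$

Thus $\xi_0\equiv0$ and $\xi_i(0)=0$. Put $\tilde v_i=v_i-1$, $\tilde\theta_i=\theta_i-\theta^*$ and $\lambda_i=\phi_i-\phi_0+\tilde\theta_i$. Then

$$1+\nabla\xi_i=d_ie^{\mathrm j\lambda_i}. \tag{8}$$

As long as all $|\nabla\xi_i|\le\frac12$, the rotation of the frame contributes at most $|\omega_0||p_i-p_0|\le\frac32\epsilon$ to $\dot\xi_i$. Therefore (1) and (8) give

$$\dot\xi_i=e^{-\mathrm j\theta^*}\big(v_ie^{\mathrm j(\lambda_i-\tilde\theta_i)}-1\big)+O(\epsilon), \tag{9}$$

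$$\dot d_i+\mathrm jd_i\dot\lambda_i=e^{-\mathrm j\lambda_i}\nabla\dot\xi_i,\qquad \dot\theta_i=\dot\lambda_i-\omega_i+O(\epsilon). \tag{10}$$

The two errors in (4) are $|\nabla\xi_i|$ and $|\dot\xi_i|+O(\epsilon)$.

*Remark 3 (Role of the offset):* To first order, the range error is $\nabla x_i$. With ideal inner loops, range feedback gives

$$\begin{bmatrix}\dot x_i\\ \dot y_i\end{bmatrix}=\begin{bmatrix}K_1&\mu\\K_2&\nu\end{bmatrix}\begin{bmatrix}\nabla x_i\\ \nabla y_i\end{bmatrix},$$

where only the filters $K_1,K_2$ can be chosen. In single file, one eigenvalue is fixed at $1$, as in Lemma 1(b). For $\mu>0$ both can be assigned, and (6) places them at $\Lambda$ and $2\Lambda$, as in Lemma 1(a).

### D. String Stability

*Theorem 1: There are constants $c,C$ such that the following holds. If $\mu>0$, $\epsilon\le c\mu^2/m^4$ and $k\ge Cm^2$, then every admissible run of the controller (6)–(7) exists for all time and satisfies (2), and*

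$$E\le C\,m^2\epsilon/\mu .$$

*Proof:* Define

$$X(T)=\max_{i,\ t\le T}\ \max\big\{|\nabla x_i|,\ \mu|\nabla y_i|,\ |\tilde v_i|,\ \mu|\tilde\theta_i|\big\}.$$

This function is continuous, and $X(0)=0$. Let $c_0>0$ be a small constant depending only on the limits in (2). Suppose that $X(T)\le\rho$, where $\epsilon\le\rho\le c_0\mu^2$. We show that this bound improves itself on $[0,T]$. Put $Q=\rho^2/\mu^2$, so that $Q\le\rho$.

*Step 1: Kinematics.* The quantities $\nabla\xi_i$, $\lambda_i$, $\tilde v_i$ and $\tilde\theta_i$ are all $O(\rho/\mu)$. Expanding (8) gives

$$d_i-1=\nabla x_i+O(Q),\qquad \lambda_i=\nabla y_i+O(Q).$$

Expanding (9) then gives

$$\begin{aligned}\dot x_i&=\nu\tilde v_i+\mu(\nabla y_i-\tilde\theta_i)+O(\epsilon+Q),\\ \dot y_i&=-\mu\tilde v_i+\nu(\nabla y_i-\tilde\theta_i)+O(\epsilon+Q).\end{aligned} \tag{11}$$

Hence $\dot x_i=O(\rho)$ and $\dot y_i=O(\rho/\mu)$. By (10),

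$$\dot d_i=\cos\lambda_i\,\nabla\dot x_i+\sin\lambda_i\,\nabla\dot y_i=O(\rho),\qquad \dot\lambda_i=O(\rho/\mu).$$

*Step 2: Inner loops.* Define

$$e_v=\tilde v_i-F_v(d_i-1),\qquad e_\theta=\tilde\theta_i-\mu^{-1}F_\theta(d_i-1).$$

Both start at zero. Since $d_i(0)=1$, differentiation commutes with the filters. Moreover, $\hat d_i-d_i$ and $\hat\theta_i-\theta_i$ are $O(\epsilon)$.

By (7), $e_v$ satisfies the equation of Lemma 2 with $\bar n=O(\epsilon)$ and $\bar b=O(\rho)$. By (7) and (10), so does $e_\theta$, with $\bar n=O(\epsilon/\mu)$ and $\bar b=O(\rho/\mu)$. For small $c_0$, each $\bar b$ is below its saturation level. With $\Delta=\epsilon+Q+\rho/k$, Lemma 2 yields

$$\tilde v_i=F_v\nabla x_i+O(\Delta),\qquad \mu\tilde\theta_i=F_\theta\nabla x_i+O(\Delta). \tag{12}$$

*Step 3: Decoupling.* Put $Y_i=\mu y_i$. Substituting (12) into (11) and using $\mu^2+\nu^2=1$, we find

$$\begin{aligned}\dot x_i&=(3\Lambda-\nu)\nabla x_i+\nabla Y_i+O(\Delta),\\ \dot Y_i&=-(\Lambda-\nu)(2\Lambda-\nu)\nabla x_i+\nu\nabla Y_i+O(\Delta).\end{aligned}$$

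For $r=1,2$, let $\zeta_i^{(r)}=(r\Lambda-\nu)x_i+Y_i$. For both values of $r$,

$$(r\Lambda-\nu)(3\Lambda-\nu)-(\Lambda-\nu)(2\Lambda-\nu)=r\Lambda(r\Lambda-\nu).$$

Therefore $\dot\zeta_i^{(r)}=r\Lambda\nabla\zeta_i^{(r)}+O(\Delta)$, and Lemma 1(a) gives $\nabla\zeta_i^{(r)}=O(m^2\Delta)$. The change of variables has the bounded inverse

$$x_i=H\big(\zeta_i^{(2)}-\zeta_i^{(1)}\big),\qquad Y_i=\zeta_i^{(1)}-(\Lambda-\nu)x_i .$$

Together with (12), this gives an absolute constant $C_1\ge1$ such that

$$X(T)\le C_1m^2\big(\epsilon+\rho^2/\mu^2+\rho/k\big). \tag{13}$$

*Step 4: Closing the estimate.* Take $\rho=4C_1m^2\epsilon$ and $k\ge4C_1m^2$. For small $c$, the assumption on $\epsilon$ ensures $\rho\le c_0\mu^2$ and $4C_1m^2\rho\le\mu^2$. Then (13) gives $X(T)\le\frac34\rho$. By continuity, $X$ never reaches $\rho$.

In this region the closed loop is locally Lipschitz in the state, and all states are bounded on finite intervals. The solution is therefore unique and global. The inputs satisfy (2) by construction, and the speed does because $|\tilde v_i|\le c_0$. Finally, Step 1 gives $E=O(\rho/\mu)$. ∎

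Near single file, we replace (6) by the constant time-headway law

$$v_i^d=\hat d_i,\qquad \theta_i^d=\theta^*. \tag{14}$$

This controller is also exact.

*Theorem 2: There are constants $c,C$ such that the following holds. If $\max\{\theta^*,\epsilon\}\le c/\sqrt N$ and $k\ge C\sqrt N$, then every admissible run of the controller (7), (14) exists for all time and satisfies (2), and $E\le C\epsilon\sqrt N$.*

*Proof:* Let $X(T)$ now be the maximum of $|\nabla\xi_i|$, $|v_i-d_i|$ and $|\tilde\theta_i|$ over all $i$ and $t\le T$. Suppose that $X(T)\le\rho$, where $\epsilon\le\rho\le c_0$. By (8) and (9),

$$\dot\xi_i=e^{-\mathrm j\theta^*}\nabla\xi_i+O\big(\epsilon+|v_i-d_i|+|\tilde\theta_i|\big).$$

Thus $\dot\xi_i$, $\dot d_i$ and $\dot\lambda_i$ are $O(\rho)$. Lemma 2 shows that $v_i-d_i$ and $\tilde\theta_i$ are $O(\epsilon+\rho/k)$. Hence

$$\dot\xi_i=\nabla\xi_i+O(\epsilon+\rho/k+\theta^*\rho).$$

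Lemma 1(b) gives $X(T)\le C_2\sqrt N(\epsilon+\rho/k+\theta^*\rho)$ for an absolute $C_2\ge1$. Take $\rho=4C_2\sqrt N\epsilon$. For suitable $c$ and $C$, the hypotheses give $\rho\le c_0$ and $X(T)\le\frac34\rho$. We conclude as in Step 4 above. ∎

## IV. Lower Bounds and Evaluation

This section compares the two designs with all other controllers, including centralized ones. The evaluation is analytical.

### A. Indistinguishable Runs

*Lemma 3: Let $(p_i,\phi_i,v_i)$ be the error-free run of a controller. Let $p_i'$ and $a_i$ be locally Lipschitz, with $a_i$ real, $p_0'=p_0$, $p_i'(0)=p_i(0)$ and $a_i(0)=0$. Suppose that, for $1\le i\le N$,*

$$|\dot a_i|\le\epsilon,\qquad |\dot p_i'-e^{\mathrm ja_i}\dot p_i|\le\epsilon,\qquad |\nabla p_i'-e^{\mathrm ja_i}\nabla p_i|\le\epsilon. \tag{15}$$

*Then $2E\ge\operatorname{ess\,sup}_t|\dot p_N'-\dot p_N|$.*

*Proof:* Keep the inputs and measurements of the error-free run, and set

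$$\phi_i'=\phi_i+a_i,\quad g_i=\dot a_i,\quad w_i=\dot p_i'-e^{\mathrm ja_i}\dot p_i,\quad n_i=z_i-e^{-\mathrm j\phi_i'}\nabla p_i'.$$

By (15), these signals are admissible. The states $(p_i',\phi_i',v_i)$ solve (1) and produce the same measurements, so they form a run of the same controller. Both $\dot p_N$ and $\dot p_N'$ are therefore within $E$ of $\dot p_0$. ∎

### B. Narrow Formations

*Theorem 3: Every controller with bias $D$ has*

$$E\ge\frac13\min\Big\{1,\ \frac{\epsilon}{2N^{-1/2}+\theta^*+D}\Big\}.$$

*Proof:* We may assume $D<\infty$. In the error-free run, $|\dot p_i-1|\le D$ and $|\nabla p_i-1|\le\theta^*+D$. Let $A$ be the minimum in the statement. For $B>0$, let

$$f(t)=\max\{0,\ 1-|t-B|/B\}.$$

This function vanishes for $t\le0$, has maximum $1$, is $1/B$-Lipschitz, and has integral $B$. With $\alpha_i=Ai/N$, define

$$a_i(t)=\alpha_if(t-i),\qquad \eta_i(t)=\int_0^t\big(e^{\mathrm ja_i(t')}-1\big)\,dt',\qquad p_i'=p_i+\eta_i .$$

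A change of variables gives

$$\nabla\eta_i(t)=\int_{t-i}^{t-i+1}\big(e^{\mathrm j\alpha_if}-1\big)+\int_{-\infty}^{t-i+1}\big(e^{\mathrm j\alpha_{i-1}f}-e^{\mathrm j\alpha_if}\big).$$

The first integral is within $A/B$ of $e^{\mathrm ja_i(t)}-1$. The second has modulus at most $AB/N$. Also, $\dot p_i'-e^{\mathrm ja_i}\dot p_i=(e^{\mathrm ja_i}-1)(1-\dot p_i)$. The three quantities in (15) are therefore at most

$$\frac AB,\qquad AD,\qquad \frac AB+\frac{AB}N+A(\theta^*+D). \tag{16}$$

For $B=\sqrt N$, each is at most $\epsilon$. At time $N+B$,

$$|\dot p_N'-\dot p_N|=|e^{\mathrm jA}-1|\ge\tfrac23A .$$

Lemma 3 completes the proof. ∎

*Remark 4:* For an exact controller in single file, this construction uses no slip. A better gyroscope does not change the exponent. If $|g_i|\le\gamma$ with $0<\gamma\le\epsilon$, take $B=\sqrt{N\epsilon/\gamma}$ and $A=\min\{1,\frac12\sqrt{\gamma\epsilon N}\}$ in (16). This again gives $E\ge A/3$.

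The lateral offsets must accumulate to be useful. The next result shows that a zigzag of bounded width still has square-root growth.

*Proposition 1: Let the desired offsets in (4) be $e^{\mathrm j\theta_i^*}$, with $|\theta_i^*|\le\pi/2$ depending on the link. Write the desired positions in the error-free run as $t-\sigma_i+\mathrm jb_i$. If $|b_i|\le W$ for all $i$, with $W\ge1$, and $\ell=\sigma_N\ge4W$, then every exact controller has*

$$E\ge\tfrac15\min\big\{1,\ \tfrac14\epsilon\sqrt{\ell/W}\big\}.$$

*Proof:* Let $A$ be this minimum and $B=\sqrt{W\ell}$. Set $a_i(t)=A(\sigma_i/\ell)f(t-\sigma_i)$, define $\eta_i$ as above, and put

$$p_i'=p_i+\eta_i+\mathrm jb_i(e^{\mathrm ja_i}-1).$$

Since $0\le\sigma_i-\sigma_{i-1}\le1$, the same change of variables shows that $\nabla\eta_i$ is within $A/B+AB/\ell$ of $(\sigma_i-\sigma_{i-1})(e^{\mathrm ja_i}-1)$. The remaining part of $\nabla p_i'-e^{\mathrm ja_i}\nabla p_i$ is $\mathrm jb_{i-1}(e^{\mathrm ja_{i-1}}-e^{\mathrm ja_i})$. Thus the quantities in (15) are at most

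$$\frac AB,\qquad \frac{WA}B,\qquad \frac AB+\frac{AB}\ell+W\Big(\frac AB+\frac A\ell\Big).$$

Each is at most $4A\sqrt{W/\ell}\le\epsilon$. Considering times near $\ell+B$ gives

$$\operatorname*{ess\,sup}_t|\dot p_N'-\dot p_N|\ge2\sin(A/2)-A/2\ge\tfrac25A,$$

and Lemma 3 applies. ∎

### C. Arbitrary Offsets

We return to a common offset $\theta^*$. No choice of $\theta^*$ gives disturbance string stability.

*Theorem 4: For every $\theta^*\in[0,\pi/2]$, every controller has*

$$E\ge\tfrac16\min\big\{1,\ \tfrac18\epsilon\ln N\big\}.$$

*Proof:* We may assume $E\le\frac12$. In the error-free run, this gives $\frac12\le|\dot p_i|\le\frac32$ and $|\nabla p_i|\le\frac32$. Put $R=N/4$, $o=p_N(R)$ and $r_i=|p_i-o|$. For every $t\ge0$,

$$r_0(t)\ge|t-R+Ne^{\mathrm j\theta^*}|-N/2\ge R .$$

We slowly twist the plane about $o$. Let $h(r)=\ln(R/\max\{r,1\})$ for $r\le R$, and $h(r)=0$ for $r>R$. With $\kappa=\min\{\epsilon/4,\ 1/\ln R\}$, define

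$$a_i=\kappa\min\{t/R,1\}\,h(r_i),\qquad p_i'=o+e^{\mathrm ja_i}(p_i-o).$$

The leader and the initial state are unchanged.

We have $|h'(r)|\le1/\max\{r,1\}$ and $\max\{r,1\}\,h(r)\le R/e$. It follows that

$$\max\{r_i,1\}\,|\dot a_i|\le\kappa\big(\tfrac1e+\tfrac32\big)\le\epsilon .$$

Since $|\dot p_i'-e^{\mathrm ja_i}\dot p_i|=r_i|\dot a_i|$, the first two conditions in (15) hold. For the third, $|r_{i-1}-r_i|\le\frac32$ gives

$$|\nabla p_i'-e^{\mathrm ja_i}\nabla p_i|=r_{i-1}\big|e^{\mathrm ja_{i-1}}-e^{\mathrm ja_i}\big|\le\frac{\frac32\kappa\,r_{i-1}}{\max\{1,\ r_{i-1}-\frac32\}}\le4\kappa\le\epsilon .$$

As $t\to R$, we have $r_N\to0$ and $a_N\to A=\kappa\ln R\le1$. Hence

$$\operatorname*{ess\,sup}_t|\dot p_N'-\dot p_N|\ge\tfrac12|e^{\mathrm jA}-1|\ge A/3 .$$

Lemma 3 gives $E\ge A/6$. Finally, $\ln R\ge\frac12\ln N$ because $N\ge16$. ∎

### D. Scaling Laws

Let $E_{\rm ex}$ be the infimum of $E$ over exact controllers. Let $E_{\rm all}$ be the infimum over all controllers, which may start the followers away from the desired formation.

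*Theorem 5: For the model (1)–(3) with $N\ge16$, there are constants $c,C$ such that:*

*(a) If $\theta^*=0$ and $\epsilon\sqrt N\le c$, then*

$$\tfrac16\,\epsilon\sqrt N\le E_{\rm ex}\le C\epsilon\sqrt N .$$

*(b) If $\theta^*>0$ and $\epsilon\ln^4N\le c(\theta^*)^2$, then*

$$\tfrac1{48}\,\epsilon\ln N\le E_{\rm ex}\le C\epsilon\ln^2N/\theta^* .$$

*(c) Let $\Phi=\min\{\epsilon\sqrt N,\ \epsilon/\theta^*,\ \sqrt\epsilon\}$, with $\epsilon/0=\infty$. If $\epsilon\ln^4N\le c$, then*

$$\Phi/12\le E_{\rm all}\le C\,\Phi\ln^4N .$$

*Every upper bound is achieved by identical communication-free laws.*

*Proof:* Part (a) follows from Theorems 2 and 3. Part (b) follows from Theorems 1 and 4, using $\mu\ge2\theta^*/\pi$.

For the lower bound in (c), use $D\le E$ in Theorem 3. Either $E\ge\frac13$, or $12E\max\{N^{-1/2},\theta^*,E\}\ge\epsilon$. Both cases give $E\ge\Phi/12$.

For the upper bound, implied constants may depend on the limits in (2). Put $\Psi=\min\{\epsilon/\theta^*,\sqrt\epsilon\}$. Let $c_1\le1$ be a valid small constant in Theorems 1 and 2. Define $\theta_0\in(0,\pi/2]$ by $\sin\theta_0=m^2\sqrt{\epsilon/c_1}$, which is possible for small $c$.

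If $\theta^*\ge\theta_0$, then $\Psi=\epsilon/\theta^*$, and Theorem 1 gives error $O(m^2\Psi)$. If $\theta^*<\theta_0$, use the controller and initial placement of Theorem 1 for the offset $\theta_0$. Its error relative to $\theta^*$ is at most $\theta_0+O(\sqrt\epsilon)=O(m^2\sqrt\epsilon)$. This is $O(m^4\Psi)$ because $\Psi\ge\epsilon/\theta_0$. So $E_{\rm all}=O(m^4\Psi)$ in both cases.

If $\max\{\theta^*,\epsilon\}\le c_1/\sqrt N$, Theorem 2 also gives $E_{\rm all}=O(\epsilon\sqrt N)$, and we take the better design. Otherwise $\epsilon\sqrt N\ge c_1\Psi$, so $\Phi\ge c_1\Psi$. ∎

Theorems 1–4 also bound the size of a formation. Fix $\theta^*$ and a tolerance $E_0\in(0,\frac16)$, and let $\epsilon\to0$. In single file, the longest chain that an exact controller can hold within $E_0$ has order $\epsilon^{-2}$. For $\theta^*>0$, its length is at least $\exp(c'\epsilon^{-1/4})$ and at most $\exp(8/\epsilon)$, where $c'>0$ depends on $\theta^*$ and the limits in (2).

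Part (c) has a further consequence when single file is requested. Once $N\epsilon$ is much larger than $\ln^4N$, with $\epsilon\ln^4N$ still small, every exact controller is beaten by one that deliberately staggers the robots by an angle of order $\sqrt\epsilon\ln^2N$.

## V. Conclusions

This paper characterized, up to logarithmic factors, the worst-case error of compass-free unicycle chains near cruise with small errors. For exact controllers, the optimal error grows like $\sqrt N$ in single file and polylogarithmically with a fixed common lateral offset. In these regimes, unlimited communication improves the optimal error by at most a polylogarithmic factor. The proposed laws need $O(\ln N)$ states per robot and no online optimization, and their guarantees include the input limits and the separation of all pairs.

Three limitations remain. The gap between $\ln N$ and $\ln^2N$ is open. The constants have not been optimized or tested on hardware. The upper bounds assume that the robots start in the controller's own steady formation and that the leader satisfies (3), so formation acquisition, large speed changes and tight turns are not covered.

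## References

[1] V. Bohara and S. Farzan, "Safety-critical formation control of non-holonomic multi-robot systems in communication-limited environments," arXiv:2406.13707, 2024.

[2] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Transactions on Automatic Control*, vol. 49, no. 10, 2004.

[3] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[4] B. Besselink and K. H. Johansson, "String stability and a delay-based spacing policy for vehicle platoons subject to disturbances," *IEEE Transactions on Automatic Control*, vol. 62, no. 9, 2017.

[5] P. S. Trakas, C. P. Bechlioulis, and T. Berger, "Safe platooning under input constraints with link-wise velocity string stability," arXiv:2610.39964, 2026.

[6] S. Li, S. Darbha, and Y. Zhou, "Lateral string stability for vehicle platoons: Formulation, definition, and analysis," arXiv:2605.01731, 2026.

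[7] N. Kumar, S. Li, and S. Darbha, "Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty," arXiv:2611.20320, 2026.

[8] X. S. Zhou and S. I. Roumeliotis, "Robot-to-robot relative pose estimation from range measurements," *IEEE Transactions on Robotics*, vol. 24, no. 6, 2008.

[9] N. Dungey, "Subordinated discrete semigroups of operators," *Transactions of the American Mathematical Society*, vol. 363, no. 4, 2011.

[10] C. Flores and V. Milanés, "Fractional-order-based ACC/CACC algorithm for improving string stability," *Transportation Research Part C*, vol. 95, 2018.

[11] R. Fan and N. Lynch, "Gradient clock synchronization," in *ACM Symposium on Principles of Distributed Computing*, 2004.

[12] F. John, "Rotation and strain," *Communications on Pure and Applied Mathematics*, vol. 14, 1961.
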